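\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\mathsf{s}}
\newcommand{\kl}{D_{\mathsf{KL}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tL}{\tilde L}
\newcommand{\tP}{\tilde P}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Additive-Defect Approach to Rapid Mixing\\ in Games without a Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
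\maketitle

\begin{abstract}
We study the mixing time of logit (Glauber) dynamics in $n$-player games with pairwise interactions. Without a potential this chain is not reversible, and the known spectral criteria for rapid mixing do not apply. We prove a one-sided spectral criterion that needs no reversibility. Suppose that the total interaction of each player is bounded, and that each pairwise utility is within $c/\log n$ of an additive function. Then the chain mixes after $O(n\log n)$ revisions whenever the top eigenvalue of the \emph{symmetric part} of the interaction, suitably normalized, stays below $1$. The antisymmetric part and the negative eigenvalues may have any constant size, and the threshold $1$ is optimal. In particular, zero-sum network games of degree at least $C\log n$ mix rapidly at \emph{every} fixed temperature, whereas zero-sum games of degree three can mix exponentially slowly. We also compare the stationary distribution with the logit equilibrium. In a zero-sum game of degree $\Delta$ their KL divergence is $O(n/\Delta^2)$, so for $\Delta\gg\sqrt n$ the whole action profile is indistinguishable from independent equilibrium play. The proofs build on the comparison between softmax Markov chains and regularized Nash equilibria that Koriyama and Liang developed for preference alignment.
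\end{abstract}

\tableofcontents

\section{Introduction}
Logit dynamics \citep{blume} is a standard model of how boundedly rational players adjust their behavior. Each of $n\ge2$ players holds an action $x_i\in[m]$. In a game with pairwise interactions, the utility of action $a$ to player $i$ is
\begin{align}\label{eq:utility}
h_i(x)(a)=b_i(a)+\sum_{j\ne i}U_{ij}(a,x_j).
\end{align}
At the times of an independent rate-one Poisson clock, player $i$ draws a new action from
\begin{align}\label{eq:dynamics}
\sm(h_i(x)),\qquad\text{where}\quad \sm(v)(a)=\frac{e^{v(a)}}{\sum_{a'}e^{v(a')}}.
\end{align}
The inverse temperature is absorbed into $b$ and $U$. The resulting chain $(X_t)$ has a unique stationary distribution $\pi$. Its mixing time $\tmix$ is the first time at which $X_t$ is within total variation distance $1/4$ of $\pi$ from every initial profile.

The distribution $\pi$ is a useful prediction only if $\tmix$ is small. This led \citet{auletta13,auletta16} to investigate which games mix quickly. Their general bounds concern potential games and games with dominant strategies. Zero-sum games lie at the opposite end from potential games, and for these they treat the two-player example of matching pennies. We address the following question, which to our knowledge has remained open.
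\begin{quote}
\emph{Can purely competitive interactions among many players make logit dynamics slow? More generally, what replaces the spectral condition for rapid mixing when there is no potential?}
\end{quote}
For $m=2$ this is a question about the kinetic Ising model with asymmetric couplings \citep{crisanti}. Two lines of work bear on it.

\subsection{Spectral Conditions: a Reversible Approach}
The condition of \citet{dobrushin} and its matrix-norm versions \citep{hayes} do not need reversibility. However, they use only the absolute values of the interactions, so they cannot tell competition from coordination.

Conditions that see signs are known in the reversible case. For an Ising model with a symmetric coupling matrix $A$, mixing takes $O(n\log n)$ updates if
\begin{align}\label{eq:ekz}
\lambda_{\max}(A)-\lambda_{\min}(A)\le\lambda<1;
\end{align}
see \citet{bb,ekz,ajkpv}. Large negative eigenvalues violate \eqref{eq:ekz}. A small number of them can be handled by other samplers \citep{klr,akv}, and a single negative outlier has been treated for Glauber dynamics itself \citep{ms}. These arguments start from the formula for the Gibbs measure. Without a potential, no such formula for $\pi$ is available.

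\subsection{Mean-Field Dynamics: a Deterministic Approach}
Replacing each action by its expectation turns \eqref{eq:dynamics} into a differential equation. Its rest points are the \emph{logit equilibria} of \citet{mckelvey}, that is, the mixed profiles $\nu^*$ with
\begin{align}\label{eq:qre}
\nu_i^*=\sm\Bigl(b_i+\sum_{j\ne i}U_{ij}\nu_j^*\Bigr),\qquad i\in[n].
\end{align}
In zero-sum games, equations of this kind converge globally at every temperature \citep{hh,gao,leonardos}. For a fixed number of large, homogeneous populations, this locates the long-run action frequencies of the stochastic process \citep{bw,hs}.

These results do not bound $\tmix$. They also do not transfer directly to general networks. There the equation is stable in an $\ell^2$ sense over players, while the error of the mean-field approximation is small only player by player, and its $\ell^2$ norm diverges with $n$.

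\subsection{Our Contribution: an Additive-Defect Approach}
Our starting point is the work of \citet{kl} on preference alignment. They compare a single softmax Markov chain, built from a pairwise utility, with the regularized Nash equilibrium of that utility. We take three ideas from them.
\begin{enumerate}
\item The size of a utility should be measured by its \emph{additive defect}, its distance from the functions $g(a)+f(a')$ (their Theorem 3.1).
\item For an antisymmetric utility of small defect, the chain and the equilibrium agree to first order (their Corollary 4.4).
\item The equilibrium is stable even when the defect is large, because the zero-sum structure is harmless in the metric given by the softmax Jacobian (their Theorem 4.6).
\end{enumerate}
In a network game the second and third regimes occur together: each edge has a small defect, while the total defect at a player may be large. This suggests that the chain should inherit the stability of the equilibrium. We prove that it does.

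\paragraph{Rapid mixing under a one-sided spectral condition.}
Suppose that the defects at each player sum to at most a constant $K$, and that each is at most $c/\log n$. We define a quantity $\lambda(U)$, equal to $\lambda_{\max}((A+A^\top)/2)$ in the Ising case, and show that
$$
\lambda(U)\le\lambda<1\quad\Longrightarrow\quad\tmix=O(\log n),
$$
uniformly in $b$. The constant $K$ is arbitrary, with $c$ depending on it. Zero-sum games have $\lambda(U)=0$ at every temperature. We also show that the threshold $1$ cannot be raised, and that the assumption of small individual defects cannot be dropped, even for zero-sum games.

\paragraph{Comparison between the chain and the equilibrium.}
If every defect is at most $\delta$, the marginals of $\pi$ solve \eqref{eq:qre} up to $O(\delta)$. In a zero-sum game a first-order cancellation gives a bound on the entire joint law:
$$
\kl\bigl(\pi\mid\nu_1^*\otimes\dots\otimes\nu_n^*\bigr)=O(n\delta^2).
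$$

\paragraph{Notation}
Let $\R_0^m=\{v\in\R^m:\sum_av(a)=0\}$. On $\R^m$ we write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. For $v=(v_i)\in(\R^m)^n$, set $\|v\|^2=\sum_i|v_i|^2$ and $\|v\|_\infty=\max_i|v_i|$. We identify an action $a$ with the basis vector $e_a$, and regard $U$ as a block matrix with $U_{ii}=0$. Then \eqref{eq:utility} reads $h(x)=b+Ux$.

\section{Definition of the parameters: measuring size and sign of interactions}\label{sec:def}
Following \citet{kl}, the additive defect of an $m\times m$ matrix $V$ is
$$
\|V\|_\oplus=\min_{g,f\in\R^m}\max_{a,a'}|V(a,a')-g(a)-f(a')|.
$$

\begin{definition}
Let $w_{ij}=\max(\|U_{ij}\|_\oplus,\|U_{ji}\|_\oplus)$. The game is \emph{$(K,\delta)$-diffuse} if
$$
\max_i\sum_jw_{ij}\le K\qquad\text{and}\qquad\max_{i,j}w_{ij}\le\delta.
$$
Its \emph{coordination index} is
$$
\lambda(U)=\max\Bigl\{\ip{v}{Uv}:\ v\in(\R_0^m)^n,\ \sum_i\|v_i\|_1^2\le1\Bigr\}.
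$$
\end{definition}
None of these quantities depends on $b$ or on the additive parts of the $U_{ij}$. The index depends only on the symmetric part $U+U^\top$. Since $|\ip{v_i}{U_{ij}v_j}|\le w_{ij}\|v_i\|_1\|v_j\|_1$, we have $0\le\lambda(U)\le K$. In these terms Dobrushin's argument gives rapid mixing for $K<1$. In the following examples, $\lambda(U)$ can be much smaller than $K$.

\begin{example}[Zero-sum network games]\label{ex:zs}
Take a graph of maximum degree $\Delta$. On each edge $\{i,j\}$ place a two-player zero-sum game $V_{ij}=-V_{ji}^\top$ with entries in $[-1,1]$. Normalize payoffs by $\Delta$ and let $\beta$ be the inverse temperature, so that $U_{ij}=\beta V_{ij}/\Delta$. This game is $(\beta,\beta/\Delta)$-diffuse, and $\lambda(U)=0$.

More generally, $\lambda(U)=0$ for every zero-sum polymatrix game in the sense of \citet{cai}. Indeed, if the utilities sum to zero at every profile, taking a difference in both $x_i$ and $x_j$ shows that $U_{ij}+U_{ji}^\top$ is additive.
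\end{example}

\begin{example}[Ising couplings]\label{ex:ising}
Let the actions be $\pm1$ and $U_{ij}(a,a')=A_{ij}aa'$, where $A$ has zero diagonal and need not be symmetric. Then
$$
w_{ij}=\max(|A_{ij}|,|A_{ji}|),\qquad\lambda(U)=\lambda_{\max}\bigl((A+A^\top)/2\bigr).
$$
For instance, consider the antiferromagnet with coupling $-\beta/\Delta$ on a $\Delta$-regular graph whose least adjacency eigenvalue is $-\sigma\Delta$. Here $\lambda(U)=\sigma\beta$, whereas both $K<1$ and \eqref{eq:ekz} require $\beta<1$.
\end{example}

\section{Rapid Mixing without Reversibility}\label{sec:mix}
\subsection{A one-sided spectral condition}
Our main result says that, in a diffuse game, only coordination can slow the dynamics down.

\begin{theorem}\label{thm:main}
For every $m\ge2$, $K>0$ and $\lambda\in[0,1)$ there are constants $c,C>0$ with the following property. If an $n$-player game is $(K,c/\log n)$-diffuse and $\lambda(U)\le\lambda$, then for every $b$,
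$$
\tmix\le C\log n.
$$
\end{theorem}

This corresponds to $O(n\log n)$ revisions in total, which is the correct order already for $U=0$ and $b=0$. No structure such as expansion or homogeneity is assumed of the network. Applying the theorem to Example \ref{ex:zs} gives the following.

\begin{corollary}\label{cor:zs}
For every $m$ and every $\beta>0$ there is a constant $C$ such that every zero-sum network game with $\Delta\ge C\log n$ satisfies $\tmix\le C\log n$.
\end{corollary}

Theorem \ref{thm:main} also has content for reversible chains. For diffuse Ising models it removes $\lambda_{\min}$ from \eqref{eq:ekz}, with no limit on the number of large negative eigenvalues. In particular, the antiferromagnet of Example \ref{ex:ising} mixes rapidly for each fixed $\beta<1/\sigma$ once $\Delta\ge C\log n$.

\subsection{Necessity of the conditions}
Neither the spectral condition nor diffuseness suffices alone.

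\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item For every $\lambda>1$, there are $(\lambda,\lambda/n)$-diffuse games with $m=2$, $\lambda(U)\le\lambda$ and $\tmix=e^{\Omega(n)}$.
\item For every sufficiently large $\beta$, there are zero-sum network games on cubic graphs with $m=16$ and $\tmix=e^{\Omega(n)}$.
\end{enumerate}
\end{proposition}

The first part is the classical Curie--Weiss model. The second shows that competition \emph{can} cause metastability, although the mean-field equation is globally stable. A revising player profits from any opponent whose current action she can exploit, and this produces an effective attraction between players. The effect is of second order in the defect, so it becomes negligible in a diffuse game.

\subsection{Outline of the proof}
If every utility vector $h_i(X_t)$ stayed near a fixed vector $\theta_i$, the softmax responses would be almost linear. The antisymmetric part of $U$ would then cancel from a gradient estimate in the style of \citet{be}. The difficulty is that the utilities need not stay near any fixed vector. The obvious candidate, the equilibrium utility, is controlled only on average over players, and a network can focus many small errors on a few of them.

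We therefore build a comparison process whose response is almost linear everywhere. A probability vector cannot respond linearly to a large input, so the excess is stored in an auxiliary continuous variable. This process contracts gradients globally (Lemma \ref{lem:grad}). We then choose $\theta$ by a fixed-point argument, so that it is exactly the long-run mean utility of the comparison process (Lemma \ref{lem:center}). Finally, the two processes differ only at players whose utility is far from $\theta_i$. Mean-field stability shrinks this set over a time window of constant length (Lemma \ref{lem:track}), and we restart the comparison after each window so that errors do not accumulate.

\section{Comparison between the Markov Chain and the Equilibrium}\label{sec:compare}
We next describe the distribution to which the chain converges. Let $\pi_i$ be the $i$th marginal of $\pi$.

\begin{theorem}\label{thm:eq}
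For every $m,K$ and $\lambda\in[0,1)$ there are $c,C>0$ with the following property. Suppose the game is $(K,\delta)$-diffuse with $0<\delta\le c/\log n$, and $\lambda(U)\le\lambda$. Then \eqref{eq:qre} has a unique solution $\nu^*$, and
\begin{align}\label{eq:marginals}
\max_i\Bigl|\pi_i-\sm\Bigl(b_i+\sum_jU_{ij}\pi_j\Bigr)\Bigr|\le C\delta,
\qquad
\frac1n\sum_i|\pi_i-\nu_i^*|^2\le C\delta^2.
\end{align}
If moreover $\lambda(U)=0$, then
\begin{align}\label{eq:klbound}
\kl\bigl(\pi\mid\nu_1^*\otimes\dots\otimes\nu_n^*\bigr)\le Cn\delta^2.
\end{align}
\end{theorem}

Together with Corollary \ref{cor:zs} and Pinsker's inequality, this yields a sampling statement.

\begin{corollary}
Fix $m$ and $\beta$, and consider zero-sum network games with $\Delta/\sqrt n\to\infty$. For every $\epsilon>0$ there is $C$ such that, for all large $n$, all $t\ge C\log n$ and every initial profile, the law of $X_t$ is within total variation distance $\epsilon$ of $\nu_1^*\otimes\dots\otimes\nu_n^*$.
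\end{corollary}

Thus players who remember nothing and react only to current actions jointly produce an independent draw from the equilibrium. This fails for potential games, even on the complete graph. In the Curie--Weiss model with coupling $\beta/n$ and $0<\beta<1$, the normalized magnetization is asymptotically Gaussian with variance $1/(1-\beta)$ under $\pi$, and with variance $1$ under the equilibrium.

\section{Discussion}
We have shown that, for diffuse interactions, a bound on the symmetric part of the game suffices for rapid mixing, and we have found the optimal threshold. For zero-sum network games this answers the question of the introduction in two regimes: competition cannot slow the dynamics at degree $C\log n$ or more, and it can at degree three.

Two cases remain open. The first is large constant degree. We use $\delta\le c/\log n$ in union bounds over players, and we do not know whether a small constant $\delta$ suffices. The second is unbounded total interaction. Our constants deteriorate quickly with $K$, so the results do not cover asymmetric Sherrington--Kirkpatrick couplings, for which $K$ is of order $\sqrt n$.

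\appendix
\section*{Notation}
\addcontentsline{toc}{section}{Notation}
\begin{center}\small
\begin{tabularx}{\textwidth}{lX}
\toprule
Notation & Meaning\\
\midrule
$C$ & A constant depending only on $(m,K,\lambda)$, which may change between occurrences.\\
$\gamma$ & The rate $(1-\lambda)/8$.\\
$\Pi$ & Orthogonal projection from $\R^m$ onto $\R_0^m$.\\
$J_p$ & Softmax Jacobian $\operatorname{diag}(p)-pp^\top$, so that $D\sm(v)=J_{\sm(v)}$ and $\ip{g}{J_pg}=\operatorname{Var}_p(g)$.\\
$x^{j\to a}$ & The profile $x$ with the action of player $j$ replaced by $a$.\\
$\partial_{ja}f$ & The difference $f(x^{j\to a})-f(x)$.\\
$\nabla^x_jf$ & The vector $\Pi\,(f(x^{j\to a}))_{a\in[m]}$. It does not depend on $x_j$.\\
$L$ & Generator of logit dynamics: $Lf=\ip{\sm(h)-x}{\nabla^xf}$, with $\sm$ applied to each block.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Proof for Section \ref{sec:mix}}
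Until Section \ref{app:sharp}, the game is $(K,\delta)$-diffuse, $\lambda(U)\le\lambda<1$, and $\delta\in(0,1]$ is smaller than a constant depending only on $(m,K,\lambda)$.

\subsection{The comparison process}
The matrix $U_{ij}-\Pi U_{ij}\Pi$ is additive. Its part depending on $x_j$ cancels in \eqref{eq:dynamics}, and its other part can be moved into $b_i$. We may therefore assume $U_{ij}=\Pi U_{ij}\Pi$ and $b_i\in\R_0^m$. The map $V\mapsto\Pi V\Pi$ annihilates additive matrices, so $U_{ij}$ has operator norm at most $mw_{ij}$. Since $w$ is symmetric with row sums at most $K$,
\begin{align}\label{eq:norms}
\|Uv\|\le mK\|v\|,\qquad\|Uv\|_\infty\le mK\|v\|_\infty,\qquad\sum_iw_{ij}^2\le K\delta.
\end{align}

Fix a reference utility $\theta$ in the compact convex set
$$
\mathcal B=\{\theta\in(\R_0^m)^n:\|\theta-b\|_\infty\le3mK\}.
$$
Let $\nu_i=\sm(\theta_i)$ and $J_i=J_{\nu_i}$, and let $J$ be the block-diagonal matrix with blocks $J_i$. Write $|g|_i^2=\ip{g}{J_ig}$ and $\|k\|_\nu^2=\ip{k}{Jk}$. By Cauchy--Schwarz, $|J_ig|\le\|J_ig\|_1\le|g|_i\le|g|$. The definition of $\lambda(U)$ then gives
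\begin{align}\label{eq:key}
\ip{Jk}{UJk}\le\lambda\|k\|_\nu^2\qquad\text{for all }k.
\end{align}

For $\varepsilon\in(0,1]$, let $\chi:\R_0^m\to\R_0^m$ be a smooth radial cutoff with bounded second derivative, such that
$$
\chi(v)=v\ \text{ for }|v|\le\varepsilon,\qquad|\chi|\le2\varepsilon,\qquad\|D\chi\|_{\mathrm{op}}\le1.
$$
For a profile $x$ and $z\in(\R_0^m)^n$, define
$$
y=b+U(x+z)-\theta,\qquad q_i=\sm(\theta_i+\chi(y_i)),\qquad r_i=J_i(y_i-\chi(y_i)).
$$
In the \emph{comparison process}, player $i$ redraws $x_i$ from $q_i$ at rate one, while $\dot z=r-z$. Its generator is
$$
\tL f=\ip{q-x}{\nabla^xf}+\ip{r-z}{\nabla^zf},
$$
and we write $\tP_t$ for its semigroup. Note that $\|y\|_\infty\le4mK$ whenever $z=0$.

We record some bounds on $q_i$ and $r_i$ as functions of $y_i$. We have $q_i(a)/\nu_i(a)=1+O(\varepsilon)$, with an absolute constant. If $\bar g=g-\ip{\nu_i}{g}$, then
$$
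\ip{q_i-\nu_i}{g}=\frac{\sum_a\nu_i(a)e^{\chi(y_i)(a)}\bar g(a)}{\sum_a\nu_i(a)e^{\chi(y_i)(a)}},
\qquad\ip{r_i}{g}=\ip{y_i-\chi(y_i)}{J_ig}.
$$
Also $Dq_i+Dr_i-J_i=(J_{q_i}-J_i)D\chi$. The vector $(J_{q_i}-J_i)g$ has entries $(q_i-\nu_i)(a)\bar g(a)-q_i(a)\ip{q_i-\nu_i}{\bar g}$, so its norm is $O(\varepsilon)|g|_i$. We can therefore fix $\varepsilon$, depending only on $(m,K,\lambda)$, such that
\begin{align}\label{eq:almostlinear}
\|U^\top(Dq+Dr-J)^\top k\|\le\tfrac{1-\lambda}{2}\|k\|_\nu\qquad\text{for all }k.
\end{align}
With $\varepsilon$ fixed, the formulas above and $\sum_a\nu_i(a)|\bar g(a)|\le|g|_i$ show that
\begin{align}\label{eq:derivs}
\text{the first two derivatives of $\ip{q_i}{g}$ and $\ip{r_i}{g}$ in $y_i$ are bounded by $C|g|_i$.}
\end{align}

For a function $f(x,z)$ that is smooth in $z$, set
$$
\mathsf Vf=\sum_{j,a}\nu_j(a)(\partial_{ja}f)^2,\qquad
[f]=\sup_{x,z}\bigl(\mathsf Vf+\|\nabla^zf\|_\nu^2\bigr)^{1/2}+\delta^{-1/2}\sup_{x,z,j,a}|\partial_{ja}f|.
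$$
We call $f$ a \emph{test function} if $[f]<\infty$. Note that $\|\nabla^xf\|_\nu^2\le\mathsf Vf$.

The vector field $r-z$ is smooth and globally Lipschitz. Hence, over a bounded time interval, the process stays in a deterministic bounded set. Its total jump rate is the constant $n$. Expanding in the number of jumps shows that $\tP_tf$ is smooth in $(t,z)$ and continuous in $\theta$, and that $\partial_t\tP_tf=\tL\tP_tf=\tP_t\tL f$. In particular, Dynkin's formula applies to every function used below.

\subsection{Proof of Theorem \ref{thm:main}}
We use three lemmas, which are proved afterwards.

\begin{lemma}[Gradient contraction]\label{lem:grad}
For every $\theta\in\mathcal B$ and every test function $f$, we have $[\tP_tf]\le Ce^{-\gamma t}[f]$.
\end{lemma}

\begin{lemma}[Centering]\label{lem:center}
There is $\theta\in\mathcal B$ for which the following hold.
\begin{enumerate}
\item For every test function $f$, the limit $\tpi f=\lim_{t\to\infty}\tP_tf(x,0)$ exists and does not depend on $x$. Moreover, $\tpi\tP_tf=\tpi f$ and $|f(x,0)-\tpi f|\le Cn[f]$.
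\item There is $C_1=C_1(m,K,\lambda)\ge1$ such that, for all $i,a$ and $|\alpha|\le1/\delta$,
$$
\limsup_{t\to\infty}\tP_t\bigl(e^{\alpha y_i(a)}\bigr)(x,0)\le e^{C_1\alpha^2\delta}.
$$
In particular, $\limsup_t\tP_t(|y_i|^4)(x,0)\le C\delta^2$.
\item The residual $\zeta=b+U\nu-\theta$ satisfies $\|\zeta\|_\infty\le C\sqrt\delta$.
\end{enumerate}
\end{lemma}

Fix this $\theta$. Let $B(x)$ be the number of players $i$ with $|h_i(x)-\theta_i|>\varepsilon$.

\begin{lemma}[Decay of the exceptional set]\label{lem:track}
For every $T\ge1$ there is $c_T>0$, depending only on $(T,m,K,\lambda)$, with the following property. Let $\delta\le c_T$ and $\tau=2mn^2e^{-c_T/\delta}$. Then there is a test function $\Theta\ge0$ with $[\Theta]\le C$ and $\tpi\Theta\le\tau$ such that logit dynamics satisfies
$$
\E_x\sqrt{B(X_t)}\le Ce^{-\gamma t}\Theta(x,0)+\tau\qquad\text{for all $x$ and all $t\le T$}.
$$
The constants $C$ do not depend on $T$.
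\end{lemma}

Start logit dynamics from any profile, and define
$$
W(t)=\sup_{[f]\le1}|\E f(X_t,0)-\tpi f|.
$$
By Lemma \ref{lem:center}, $W(0)\le Cn$. At $z=0$ we have
$$
(L-\tL)f=\ip{\sm(\theta+y)-q}{\nabla^xf}-\ip{r}{\nabla^zf}.
$$
Blocks with $|y_i|\le\varepsilon$ contribute nothing. On the other blocks $|y_i|\le4mK$, so $\sm(\theta_i+y_i)$ and $q_i$ have bounded densities with respect to $\nu_i$. Such a block contributes at most $C(|\nabla_i^xf|_i+|\nabla_i^zf|_i)$. By Cauchy--Schwarz,
\begin{align}\label{eq:generators}
|(L-\tL)f(x,0)|\le C\sqrt{B(x)}\,[f].
\end{align}
Dynkin's formula for the chain $X$ gives
$$
\E f(X_{t+T},0)-\E\tP_Tf(X_t,0)=\int_0^T\E\bigl[(L-\tL)\tP_{T-s}f(X_{t+s},0)\bigr]\,ds.
$$
Also $\E\Theta(X_t,0)\le CW(t)+\tau$. Combining these facts with \eqref{eq:generators}, Lemmas \ref{lem:grad} and \ref{lem:track}, and the Markov property at time $t$,
\begin{align*}
W(t+T)&\le Ce^{-\gamma T}W(t)+C\int_0^Te^{-\gamma(T-s)}\bigl(e^{-\gamma s}W(t)+\tau\bigr)\,ds\\
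&\le C(1+T)e^{-\gamma T}W(t)+C\tau.
\end{align*}
Since $C$ does not depend on $T$, we can fix $T=T(m,K,\lambda)$ so that the coefficient of $W(t)$ is at most $1/2$. Then
\begin{align}\label{eq:W}
W(lT)\le Cn2^{-l}+C\tau\qquad\text{for all integers }l\ge0.
\end{align}

Now take $\delta=c/\log n$, so that $\tau=2mn^{2-c_T/c}$. The indicator $f$ of a set of profiles has $[f]\le\sqrt n+\delta^{-1/2}$. Hence the laws of $X_{lT}$ from any two initial profiles are within total variation distance
$$
2\bigl(\sqrt n+\delta^{-1/2}\bigr)\bigl(Cn2^{-l}+C\tau\bigr).
$$
For $c$ small enough and $l=O(\log n)$, this is at most $1/4$. Averaging one of the initial profiles over $\pi$ completes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:grad}}
Write $f_t=\tP_tf$, $g=\nabla^xf_t$, $k=\nabla^zf_t$ and $\mathcal D=\partial_t-\tL$.

\paragraph{Equations for the gradients.}
Differentiating $\partial_tf_t=\tL f_t$ in $z$ gives
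\begin{align}\label{eq:k}
\mathcal Dk=-k+S,\qquad S=U^\top(Dq^\top g+Dr^\top k).
\end{align}
Next, evaluate $\tL f_t$ at $x^{j\to a}$. Neither $q_j$ nor $g_j$ depends on $x_j$, so
$$
(\tL f_t)(x^{j\to a},z)=\tL\bigl[f_t(\,\cdot^{\,j\to a},\cdot)\bigr](x,z)+\ip{q_j-e_a}{g_j}+H_j(a),
$$
where
$$
H_j(a)=\ip{\partial_{ja}q}{g+\partial_{ja}g}+\ip{\partial_{ja}r}{k+\partial_{ja}k}.
$$
Applying $\Pi$ in the variable $a$ yields
\begin{align}\label{eq:g}
\mathcal Dg_j=-g_j+\Pi H_j.
\end{align}
We have $\partial_{ja}y_i=U_{ij}(e_a-x_j)$, which has norm at most $2mw_{ij}$. Taylor's formula, \eqref{eq:derivs} and \eqref{eq:norms} give $H_j(a)=\ip{e_a-x_j}{S_j}+R_j(a)$, with
\begin{align}\label{eq:R}
|R_j(a)|\le C\delta\sum_iw_{ij}(|g_i|_i+|k_i|_i)+C\sqrt\delta\,\bigl(\|\partial_{ja}g\|_\nu+\|\partial_{ja}k\|_\nu\bigr).
\end{align}
Since $S_j\in\R_0^m$, the difference $d=g-k$ satisfies
\begin{align}\label{eq:d}
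\mathcal Dd_j=-d_j+\Pi R_j.
\end{align}

\paragraph{The main energy.}
For a constant $M\ge1$ chosen below, let
$$
Q=\|k\|_\nu^2+M\|d\|_\nu^2,\qquad
\Gamma=\sum_{j,a}q_j(a)\bigl(\|\partial_{ja}k\|_\nu^2+M\|\partial_{ja}d\|_\nu^2\bigr),\qquad
\mathcal R=\sum_{j,a}\nu_j(a)R_j(a)^2.
$$
The product rule for $\tL$, with \eqref{eq:k} and \eqref{eq:d}, gives
$$
\mathcal DQ\le2\ip{Jk}{S-k}-2M\|d\|_\nu^2+2M\|d\|_\nu\sqrt{\mathcal R}-\Gamma.
$$
Write $S=U^\top Jk+U^\top(Dq+Dr-J)^\top k+U^\top Dq^\top d$. By \eqref{eq:key}, \eqref{eq:almostlinear} and \eqref{eq:derivs},
$$
2\ip{Jk}{S-k}\le-(1-\lambda)\|k\|_\nu^2+C\|k\|_\nu\|d\|_\nu.
$$
Fix $M$ so that the last term is at most $\frac{1-\lambda}2\|k\|_\nu^2+\frac M2\|d\|_\nu^2$. Then
\begin{align}\label{eq:Q}
\mathcal DQ\le-4\gamma Q+M\mathcal R-\Gamma.
\end{align}
The matrix $w$ has operator norm at most $K$, and $\nu_j(a)\le Cq_j(a)$. Thus \eqref{eq:R} implies
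\begin{align}\label{eq:RR}
\mathcal R\le C\delta^2Q+C\delta\Gamma.
\end{align}

\paragraph{The current actions.}
The current action $x_j$ may have very small probability under $\nu_j$, so $Q$ alone does not control $\mathsf Vf_t$. Put $\bar g_j(a)=g_j(a)-\ip{\nu_j}{g_j}$ and $Z=\sum_j\bar g_j(x_j)^2$. Then $\mathsf Vf_t=\|g\|_\nu^2+Z$.

Revisions of player $j$ contribute at least $-\bar g_j(x_j)^2$ to $\tL[\bar g_j(x_j)^2]$. By convexity, the rest of the generator contributes at least $2\bar g_j(x_j)(\tL\bar g_j)(x_j)$. Using \eqref{eq:g} and $H_j(x_j)=0$,
$$
\mathcal D[\bar g_j(x_j)^2]\le-\bar g_j(x_j)^2-2\bar g_j(x_j)\ip{\nu_j}{H_j}
\le-\tfrac12\bar g_j(x_j)^2+2\ip{\nu_j}{H_j}^2.
$$
Since $\|S\|^2\le CQ$, summing over $j$ gives $\mathcal DZ\le-Z/2+CQ+4\mathcal R$.

Combine this with \eqref{eq:Q} and \eqref{eq:RR}. For a small constant $\kappa>0$, and then for $\delta$ small enough,
$$
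\mathcal D(Q+\kappa Z)\le-2\gamma(Q+\kappa Z).
$$
By Dynkin's formula, $\sup(Q+\kappa Z)$ at time $t$ is at most $e^{-2\gamma t}$ times its initial value. The quantity $Q+\kappa Z$ is comparable to $\mathsf Vf_t+\|k\|_\nu^2$, so this bounds the first term of $[f_t]$.

\paragraph{Single differences.}
The bound just proved, with \eqref{eq:derivs} and \eqref{eq:norms}, gives $|H_j|\le C\sqrt\delta\,e^{-\gamma t}[f]$. Applying Duhamel's formula to \eqref{eq:g}, we get $\sup|g_j|\le C\sqrt\delta\,e^{-\gamma t}[f]$. Since $\partial_{ja}f_t=g_j(a)-g_j(x_j)$, this bounds the second term of $[f_t]$. \qed

\subsubsection{Proof of Lemma \ref{lem:center}}
We first prove part 1 for every $\theta\in\mathcal B$. Directly from the definitions,
$$
|\tL f(x,0)|\le Cn[f],\qquad|f(x,0)-f(x',0)|\le n[f].
$$
Apply these bounds to $\tP_tf$ and use Lemma \ref{lem:grad}. The first shows that $\partial_t\tP_tf(x,0)$ decays exponentially, so the limit exists and
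\begin{align}\label{eq:limit}
|\tP_tf(x,0)-\tpi f|\le Cne^{-\gamma t}[f].
\end{align}
The second shows that the limit does not depend on $x$. Invariance follows from the semigroup property.

\paragraph{Choice of $\theta$.}
The coordinates of $y,q,r$ are test functions, and $[y_i(a)]\le C\sqrt\delta$ by \eqref{eq:norms}. Let $\bar y=\tpi y$. The convergence in \eqref{eq:limit} is uniform in $\theta$, so $\bar y$ is continuous in $\theta$.

We have $\tL y=-y+b-\theta+U(q+r)$, and $\tP_t\tL y=\partial_t\tP_ty\to0$ at $(x,0)$. Therefore
\begin{align}\label{eq:mean}
\bar y=b-\theta+U\tpi(q+r)=UJ\bar y+\theta'-\theta,\qquad\text{where}\quad\theta'=b+U\tpi\bigl(q-J\chi(y)\bigr).
\end{align}
Since $\|q-J\chi(y)\|_\infty\le3$, we have $\theta'\in\mathcal B$.

By Brouwer's theorem, the map sending $\theta$ to the Euclidean projection of $\theta+J\bar y$ onto $\mathcal B$ has a fixed point. At that point $\ip{J\bar y}{\theta'-\theta}\le0$. Pairing \eqref{eq:mean} with $J\bar y$ and using \eqref{eq:key} gives $\|\bar y\|_\nu^2\le\lambda\|\bar y\|_\nu^2$. Each $\nu_i$ has full support and $\bar y_i\in\R_0^m$, so $\bar y=0$. We use this $\theta$.

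\paragraph{Concentration.}
Let $\ell_s=\tP_s(y_i(a))$. By Lemma \ref{lem:grad}, $|\partial_{ja'}\ell_s|\le C\delta$ and $\mathsf V\ell_s\le C\delta e^{-2\gamma s}$. Fix $t$, and let $F(s)=\tP_s(e^{\alpha\ell_{t-s}})(x,0)$. For $|\alpha|\le1/\delta$,
\begin{align*}
F'(s)&=\tP_s\Bigl(e^{\alpha\ell_{t-s}}\sum_{j,a'}q_j(a')\bigl(e^{\alpha\partial_{ja'}\ell_{t-s}}-1-\alpha\partial_{ja'}\ell_{t-s}\bigr)\Bigr)(x,0)\\
&\le C\alpha^2\delta e^{-2\gamma(t-s)}F(s).
\end{align*}
Hence $F(t)\le e^{C_1\alpha^2\delta}F(0)$. Since $\bar y=0$, we have $F(0)=e^{\alpha\ell_t(x,0)}\to1$ as $t\to\infty$. This proves the exponential bound, and taking $\alpha=\pm\delta^{-1/2}$ gives the fourth-moment bound.

Finally, \eqref{eq:mean} with $\bar y=0$ gives $\zeta=U\tpi(\nu-q-r)$. Since $|q_i+r_i-\nu_i|\le C|y_i|$, part 3 follows from part 2 and \eqref{eq:norms}. \qed

\subsubsection{Proof of Lemma \ref{lem:track}}
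\paragraph{Stability of the mean-field equation.}
Let $G(u)=\sm(\theta+u)-\nu$. We claim that every solution of
\begin{align}\label{eq:ode}
\dot u=-u+UG(u)
\end{align}
satisfies $\|u_t\|\le Ce^{-\gamma t}\|u_0\|$. The Lyapunov function is a known one; see \citet{gao}. Let
$$
\Psi(u)=\sum_i\kl\bigl(\nu_i\mid\sm(\theta_i+u_i)\bigr).
$$
Then $\nabla\Psi=G$ and $\Psi(u)\le\|u\|^2/2$. The quantity $\ip{G_i(u)}{u_i}$ is the sum of the two KL divergences between $\nu_i$ and $\sm(\theta_i+u_i)$. Hence $\ip Gu\ge\Psi$, and Pinsker's inequality gives $\ip Gu\ge\sum_i\|G_i\|_1^2$. It follows that
$$
\dot\Psi=-\ip Gu+\ip{G}{UG}\le-(1-\lambda)\ip Gu\le-(1-\lambda)\Psi.
$$
Thus $\|G(u_t)\|^2\le2\Psi(u_t)\le e^{-(1-\lambda)t}\|u_0\|^2$. The claim follows from $u_t=e^{-t}u_0+\int_0^te^{s-t}UG(u_s)\,ds$.

\paragraph{The function $\Theta$.}
Let $\eta=\varepsilon e^{-(1+mK)T}/(12\sqrt m)$ and $\alpha=\eta/(2C_1\delta)$. For $c_T$ small enough, $1\le\alpha\le1/\delta$. Define
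$$
\phi(v)=\frac1\alpha\log\Bigl(1+\sum_a\bigl(e^{\alpha(v(a)-\eta)}+e^{\alpha(-v(a)-\eta)}\bigr)\Bigr),
\qquad\Theta=\Bigl(\sum_i\phi(y_i)^2\Bigr)^{1/2}.
$$
The function $\phi$ is smooth, positive and $1$-Lipschitz, and $\phi(v)\ge\max_a|v(a)|-\eta$. Moreover $\log\phi$ is $\alpha$-Lipschitz, because $s/(1+s)\le\log(1+s)$.

Since $\alpha w_{ij}\le1$, one revision changes each $\phi(y_i)$ by a factor of at most $e^{2m}$. Consequently,
$$
|\partial_{ja}\Theta|\le\frac{|\partial_{ja}(\Theta^2)|}{\Theta}\le\frac C\Theta\sum_iw_{ij}\phi(y_i).
$$
The right side is at most $C\sqrt\delta$, and the sum of its squares over $j$ is at most $C$. Also $\|\nabla^z\Theta\|\le mK$. Hence $[\Theta]\le C$, uniformly in $T$. By $\log^2(1+s)\le s$, Jensen's inequality and Lemma \ref{lem:center},
$$
\tpi\Theta\le\bigl(2mn\,e^{-\alpha\eta+C_1\alpha^2\delta}\bigr)^{1/2}=\sqrt{2mn}\,e^{-\eta^2/(8C_1\delta)}\le\tau,
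$$
provided $c_T\le\eta^2/(8C_1)$.

\paragraph{Tracking for time $T$.}
The process $Y_t=h(X_t)-\theta$ satisfies
$$
Y_t=Y_0+\int_0^t\bigl(-Y_s+UG(Y_s)+\zeta\bigr)\,ds+\mathcal M_t,
$$
where $\mathcal M$ is a martingale. Each coordinate of $\mathcal M$ has jumps of size at most $2m\delta$, and predictable quadratic variation at most $4m^2K\delta T$ on $[0,T]$.

We use Bernstein's inequality for martingales \citep{vdg}: a martingale started at $0$, with jumps at most $\rho$ and predictable quadratic variation at most $v$, leaves $[-\eta,\eta]$ with probability at most $2\exp(-\eta^2/(2v+2\rho\eta))$. So, outside an event of probability $2mne^{-\eta^2/(CT\delta)}$, we have $\sup_{t\le T}\|\mathcal M_t\|_\infty\le\sqrt m\,\eta$. For small $c_T$, the excluded event contributes at most $\tau$ to $\E_x\sqrt{B(X_t)}$.

Define $u_0$ by keeping the blocks of $Y_0$ with $\max_a|Y_{0,i}(a)|>2\eta$ and setting the others to zero. Then
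$$
\|u_0\|\le2\sqrt m\,\Theta(x,0),\qquad\|Y_0-u_0\|_\infty\le2\sqrt m\,\eta.
$$
Let $u_t$ solve \eqref{eq:ode}. Its vector field is $(1+mK)$-Lipschitz in $\|\cdot\|_\infty$. Outside the excluded event, Gr\"onwall's inequality and $\|\zeta\|_\infty\le C\sqrt\delta$ give
$$
\sup_{t\le T}\|Y_t-u_t\|_\infty\le\bigl(3\sqrt m\,\eta+CT\sqrt\delta\bigr)e^{(1+mK)T}\le\varepsilon/2,
$$
if $c_T$ is small enough. Every player counted by $B(X_t)$ then has $|u_{t,i}|>\varepsilon/2$. Therefore
$$
\sqrt{B(X_t)}\le2\|u_t\|/\varepsilon\le Ce^{-\gamma t}\Theta(x,0),
$$
and this constant does not depend on $T$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
For part 1, take $A_{ij}=\lambda/n$ for $i\ne j$ and $b=0$ in Example \ref{ex:ising}. This is the Curie--Weiss model, whose Glauber dynamics has mixing time $e^{\Omega(n)}$ for $\lambda>1$; see \citet{llp}.

For part 2, take cubic expander graphs, so that every bisection cuts at least $c_0n$ edges for a fixed $c_0>0$. Orient the edges arbitrarily. An action of player $i$ consists of a color $\sigma_i\in\{\pm1\}$ and a coin $\xi_{i,e}\in\{\pm1\}$ for each of the three incident edges, so $m=16$. On the edge $e$ oriented from $i$ to $j$, player $j$ pays player $i$ the amount
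$$
\mathbf 1\{\sigma_i=\sigma_j\}\,\xi_{i,e}\,\xi_{j,e}.
$$
In words, neighbors play matching pennies exactly when their colors agree. Set $b=0$ and $\rho=\cosh(\beta/3)$.

Summing \eqref{eq:dynamics} over the coins shows that a revising player $i$ picks color $\sigma$ with probability proportional to $\rho^{\#\{j\sim i:\ \sigma_j=\sigma\}}$, whatever the other coins are. The colors therefore form a Markov chain. It is the Glauber dynamics of the ferromagnetic Ising model with weights $\rho^{-\#\{\text{disagreeing edges}\}}$.

The balanced colorings have stationary probability at most $2^n\rho^{-c_0n}$, which is at most $e^{-n}$ for large $\beta$. Start from stationarity conditioned on a strict majority of $+1$, an event of probability at least $1/3$. The chain then visits a balanced coloring by time $t$ with probability at most $3nte^{-n}$. Until it does, it stays in a set of stationary probability at most $1/2$. Hence $\tmix=e^{\Omega(n)}$. \qed

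\section{Proof for Section \ref{sec:compare}}
\subsection{Proof of Theorem \ref{thm:eq}}
We keep the normalization and notation of the previous appendix. A solution of \eqref{eq:qre} exists by Brouwer's theorem. For any $\vartheta,\vartheta'$, let $v=\sm(\vartheta)-\sm(\vartheta')$. As above, Pinsker's inequality gives $\ip{v}{\vartheta-\vartheta'}\ge\sum_i\|v_i\|_1^2$, and therefore
\begin{align}\label{eq:monotone}
(1-\lambda)\|v\|^2\le\ip{v}{\vartheta-\vartheta'-Uv}.
\end{align}
Applied to the utilities of two solutions, this proves uniqueness. Write $\theta^*=b+U\nu^*$.

\paragraph{Proof of \eqref{eq:marginals}.}
Letting $l\to\infty$ in \eqref{eq:W} gives $|\E_\pi f(x,0)-\tpi f|\le C\tau[f]$. For $\delta\le c/\log n$ and small $c$, we have $\tau\le C\delta^2$. Take $f=\psi(y_i)$, where $\psi$ is smooth and compactly supported, $0\le\psi(v)\le|v|^4$, and $\psi(v)=|v|^4$ for $|v|\le4mK$. Then $[f]\le C$, and Lemma \ref{lem:center} gives $\E_\pi|h_i-\theta_i|^4\le C\delta^2$. With $\bar h=\E_\pi h$, it follows that
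\begin{align}\label{eq:fourth}
\E_\pi|h_i-\bar h_i|^4\le C\delta^2.
\end{align}

Stationarity gives $\pi_i=\E_\pi\sm(h_i)$. Expand $\sm$ around $\bar h_i$. The linear term has mean zero, so $|\pi_i-\sm(\bar h_i)|\le C\delta$. Since $\bar h_i=b_i+\sum_jU_{ij}\pi_j$, this is the first bound in \eqref{eq:marginals}.

Now let $v=\sm(\bar h)-\nu^*$. The bound just proved implies $\|\bar h-\theta^*-Uv\|\le C\delta\sqrt n$. By \eqref{eq:monotone}, $\|v\|\le C\delta\sqrt n$, which gives the second bound in \eqref{eq:marginals}. It also gives $\|\bar h-\theta^*\|^2\le Cn\delta^2$.

\paragraph{Proof of \eqref{eq:klbound}.}
We use a stationary form of the relative entropy method \citep{yau}. Let $y^*=h-\theta^*=U(x-\nu^*)$, so that $\|y^*\|_\infty\le2mK$. By \eqref{eq:fourth} and the last estimate,
\begin{align}\label{eq:sumfourth}
\sum_i\E_\pi|y_i^*|^4\le Cn\delta^2+C\|\bar h-\theta^*\|^2\le Cn\delta^2.
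\end{align}
Let $\mu_i$ be the conditional law of $x_i$ under $\pi$ given the other actions, and set
$$
I=\sum_i\E_\pi\kl(\mu_i\mid\nu_i^*).
$$
By tensorization of entropy \citep[Chapter 4]{blm}, the left side of \eqref{eq:klbound} is at most $I$.

Apply $\E_\pi LF=0$ to $F(x)=\log\pi(x)-\sum_i\log\nu_i^*(x_i)$, and then use $\log s\le s-1$. With ratios taken entrywise,
$$
I=\sum_i\E_\pi\Bigl\langle\sm(h_i),\log\frac{\mu_i}{\nu_i^*}\Bigr\rangle
\le\sum_i\E_\pi\Bigl\langle\mu_i-\nu_i^*,\frac{\sm(h_i)}{\nu_i^*}\Bigr\rangle.
$$
Since $y_i^*$ is bounded, uniformly in $a$ we have
$$
\frac{\sm(h_i)(a)}{\nu_i^*(a)}=1-\ip{\nu_i^*}{y_i^*}+y_i^*(a)+O(|y_i^*|^2).
$$
The terms that do not depend on $a$ vanish against $\mu_i-\nu_i^*$. Because $y_i^*$ does not depend on $x_i$, the first-order terms sum to
$$
\sum_i\E_\pi\ip{x_i-\nu_i^*}{y_i^*}=\E_\pi\ip{x-\nu^*}{U(x-\nu^*)}\le0,
$$
where we used $\lambda(U)=0$. Only the second-order remainder is left. By Cauchy--Schwarz, Pinsker's inequality and \eqref{eq:sumfourth},
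$$
I\le C\sum_i\E_\pi\bigl[\|\mu_i-\nu_i^*\|_1\,|y_i^*|^2\bigr]\le C\sqrt I\,\sqrt{n\delta^2}.
$$
Hence $I\le Cn\delta^2$, which completes the proof. \qed

\end{document}
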